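# Minimax rates for a regression function between latent variables under tail conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A univariate regression function between two latent variables is to be estimated in a common factor model with at least three indicators, unknown loadings and independent centered errors of unknown distribution. We assume bounds on the loadings and on moments of low order, and a smooth regression function of at most linear growth. Otherwise only the tails of the latent predictor and of its measurement errors are restricted, each separately. For tail bounds of Weibull type lighter than exponential, the minimax rate for the $L_2$ error depends only on the lightest tail and on whether a second variable shares it. For Hölder smoothness $p$ it is $(\log n)^{-p}$ if at least two of these variables are assumed subgaussian, and $(\log\log n/\log n)^p$ if only one is. For exponential tails with parameters $\lambda_0,\dots,\lambda_d$ and regression functions analytic in a strip of half-width $\tau$, it is $(\log n)^{-2\tau(\lambda_0+\dots+\lambda_d)/\pi+o(1)}$. Neither known error distributions nor a zero-free characteristic function improve these rates.

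*Key words and phrases:* Common factor analysis, latent variables, minimax lower bounds, nonparametric regression, rate of convergence.

*AMS classification:* Primary 62G08; secondary 62C20, 62G20.

## 1 Introduction

In nonparametric regression one estimates $m(z)=\mathbf E\{Z_2|Z_1=z\}$, the best predictor of a response $Z_2$ in mean square. The price of predicting with an estimate $m_n$ instead is the $L_2$ error

$$\int|m_n(z)-m(z)|^2\,\mathbf P_{Z_1}(dz).$$

When $(Z_1,Z_2)$ is observed, rates for this error require smoothness of $m$, but no density of $Z_1$ (cf. Györfi et al. (2002)).

Here $Z_1$ and $Z_2$ are real-valued and latent. The data are $n$ independent copies of the vector $(X,Y)$ given by

$$X^{(j)}=a_jZ_1+\epsilon_j\quad(j=1,\dots,d),\qquad Y^{(k)}=b_kZ_2+\delta_k\quad(k=1,\dots,l).\tag{1}$$

Throughout, $d,l\ge3$, the loadings are nonzero with $a_1=b_1=1$, and the latent variables have finite positive second moments. The errors are centered, and $(Z_1,Z_2),\epsilon_1,\dots,\delta_l$ are independent.

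Extending work of Kelava, Kohler and Krzyżak (2014), Kohler, Müller and Walk (2014) constructed an estimate which is strongly consistent if all variables are subgaussian and the characteristic function of $(X,Y)$ has no zeros. In their Remarks 3 and 4 they ask about weaker moment conditions and about the minimax rates for smooth $m$.

We determine these rates, allowing a different tail bound for each of the $d+1$ variables $Z_1,\epsilon_1,\dots,\epsilon_d$. The latent predictor and the errors turn out to play the same role. There are two regimes.

- For Weibull-type tails lighter than exponential, the rate is decided by the two lightest (Theorem 1). Any two subgaussian variables give the same rate as $d+1$ of them. A single one costs a power of $\log\log n$, and this loss cannot be avoided.
- For exponential tails, every variable contributes. If $m$ is analytic in a strip, the tail parameters add up in the exponent of the rate (Theorem 2). Knowing the error distributions leaves this exponent unchanged, while knowing in addition the distribution of $Z_1$ doubles it.

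Most rates for measurement error models rest on a lower bound for the characteristic function of the error. Fan and Truong (1993) obtained $(\log n)^{-p}$ for known normal errors and a smooth design density. For unknown errors and repeated measurements see Li and Vuong (1998), Schennach (2004) and Kurisu and Otsu (2022), who build on Kotlarski (1967). The characteristic functions in our classes may have zeros of high order, and some may vanish on intervals. Evdokimov and White (2012) showed that a tail condition on one error can secure identification despite zeros.

The closest result on rates is due to Capitao-Miniconi, Gassiat and Lehéricy (2025), following Meister (2007) and Gassiat, Le Corff and Lehéricy (2022). They estimate a latent density of Sobolev smoothness $\beta$, with Laplace transform of order $\rho$, from two measurements at the rate $(\log\log n/\log n)^{2\beta/\rho}$. They prove optimality for compact support. When $Z_1$ alone has the lightest tail, our upper bound is the regression counterpart of theirs and uses the same idea of polynomial extrapolation. We prove matching lower bounds for all tail exponents, show that a light-tailed error can replace the light-tailed predictor, and find exactly when the iterated logarithm disappears. We know of no precedent for the addition rule in Theorem 2.

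### 1.1 Notation

We put $L=\lceil\log n\rceil$, $\|\xi\|_k=(\mathbf E|\xi|^k)^{1/k}$ and $\operatorname{sinc}z=(\sin z)/z$. The Fourier transform is $\hat q(t)=\int e^{itz}q(z)\,dz$, and its support is called the spectrum of $q$. Lebesgue measure is written $|E|$. The positive constants $c,C$ may change from line to line. They depend only on the parameters of the class and on auxiliary parameters which have been fixed. The sample size is always large enough in terms of these parameters.

### 1.2 Outline

Section 2 contains the classes of models, the estimate and the theorems. Section 3 contains the proofs.

## 2 Definition of the estimate and main results

Set $\xi_0=Z_1$ and $\xi_j=\epsilon_j/a_j$ for $j=1,\dots,d$. A model $P$ consists of the loadings and distributions in (1), together with a version of $m$. We always assume

**A)** $1/B\le|a_j|\le B$ and $\mathbf E\xi_j^2\le B$ for $j\ge1$, $\ \mathbf EZ_1^2\ge1/B$, $\ \mathbf EZ_1^4\le B$, $\ \mathbf E(Y^{(1)})^2\le B$, and $|m(z)|\le B(1+|z|)$.

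A class $\mathcal P$ is specified by one of the smoothness conditions

**S1)** $|m^{(r)}(z)-m^{(r)}(z')|\le B|z-z'|^{p-r}$ for all $z,z'$, where $p>0$ and $r=\lceil p\rceil-1$,

**S2)** $m$ extends holomorphically to $|\operatorname{Im}z|<\tau$, where $\tau>0$, and $|m(z)|\le B(1+|z|)$ there,

and one of the tail conditions

**T1)** $\|\xi_j\|_k\le Bk^{1-\kappa_j}$ for all $k\in\mathbb N$ and all $j$ with $\kappa_j>0$, where $\kappa_0,\dots,\kappa_d\in[0,1]$,

**T2)** $\mathbf E\exp(\lambda_j|\xi_j|)\le B$ for all $j$, where $\lambda_0,\dots,\lambda_d\ge0$.

Thus $\kappa_j=1$ describes bounded variables and $\kappa_j=1/2$ subgaussian ones. A zero parameter imposes nothing beyond A). We take $B\ge B_0$, where $B_0$ is a large absolute constant under T1) and depends on $\max_j\lambda_j$ under T2).

The minimax risk is

$$R_n=\inf_{m_n}\sup_{P\in\mathcal P}\mathbf E\int|m_n-m|^2\,d\mathbf P_{Z_1}.$$

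Let $R_n^*$ be the supremum of the minimax risks of the subclasses in which the loadings and all error distributions are fixed. Define $R_n^{**}$ by fixing the distribution of $Z_1$ as well. These are the risks when the fixed quantities are known, and $R_n^{**}\le R_n^*\le R_n$.

We use a minimum distance estimate. Let $h=n^{-1/(2d+4)}$, and let $\theta(P)$ be the vector with entries

$$\mathbf E\{X^{(i)}X^{(j)}\}\ \ (i\ne j),\qquad \mathbf E\{e^{iu^TX}\},\quad\mathbf E\{Y^{(1)}e^{iu^TX}\}\quad\big(u\in h\mathbb Z^d\cap[-1/h,1/h]^d\big).$$

Let $\theta_n$ be its empirical version. Choose a finite list of models in $\mathcal P$ whose vectors form an $h$-net of the bounded set $\theta(\mathcal P)$ in the maximum norm. The estimate $m_n$ is the regression function of the first model in the list which minimizes $\|\theta(P)-\theta_n\|_\infty$. This estimate, applied to $\mathcal P$ or to the relevant subclass, attains all upper bounds below.

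**Theorem 1.** *Assume A) and T1) with $\kappa=\max_j\kappa_j>0$. Put*

$$T_n=\begin{cases}(\log n)^\kappa&\text{if at least two of }\kappa_0,\dots,\kappa_d\text{ equal }\kappa,\\[2pt] (\log n/\log\log n)^\kappa&\text{if exactly one does.}\end{cases}$$

*For all large $n$ the following holds.*

*a) Under S1), $\quad cT_n^{-2p}\le R_n^{**}\le R_n\le CT_n^{-2p}$.*

*b) Under S2), $\quad e^{-CT_n}\le R_n^{**}\le R_n\le e^{-cT_n}$.*

**Theorem 2.** *Assume A) and T2) with $\Lambda=\lambda_0+\dots+\lambda_d>0$.*

*a) Under S1), $\ c(\log\log n)^{-2p}\le R_n^{**}\le R_n\le C(\log\log n)^{-2p}$ for all large $n$.*

*b) Under S2),*

$$\lim_{n\to\infty}\frac{\log R_n}{\log\log n}=\lim_{n\to\infty}\frac{\log R_n^*}{\log\log n}=-\frac{2\tau\Lambda}\pi,\qquad\lim_{n\to\infty}\frac{\log R_n^{**}}{\log\log n}=-\frac{4\tau\Lambda}\pi.$$

**Remark 1.** In the examples which give the lower bounds, all variables are bounded, $|Z_2|=1$, $\delta_k=0$, and the characteristic function of $(X,Y)$ has no zeros. Both theorems therefore remain true if the hypotheses of Kohler, Müller and Walk (2014) are added. With $\kappa_0=\dots=\kappa_d=1/2$, Theorem 1 a) answers the question in their Remark 4: the optimal rate is $(\log n)^{-p}$.

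**Remark 2.** By Theorem 1 b), an analytic regression function can be estimated at a polynomial rate over a class T1) with $\kappa>0$ if and only if at least two of the $\kappa_j$ equal one. One bounded variable is not enough, even if all others are subgaussian and the error distributions are known.

**Remark 3.** The results concern worst cases over classes of smooth functions, and the least favourable distributions change with $n$. The estimate depends on the class and is not designed for computation.

## 3 Proofs

Call two models $P,\tilde P\in\mathcal P$ *close* if $\|\theta(P)-\theta(\tilde P)\|_\infty\le3h$. In Lemmas 1 to 7 we fix two close models, and a tilde marks the quantities of the second.

Let $\mu=\mathbf P_{Z_1}$, let $\varphi_j$ be the characteristic function of $\xi_j$, and put

$$\psi(t)=\int e^{itz}m(z)\,\mu(dz),\qquad\rho_j=\tilde\varphi_j/\varphi_j.$$

The letter $f$ stands for either $\varphi_0$ or $\psi$, and

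$$\Delta(x)=\max_{f\in\{\varphi_0,\psi\}}\ \sup_{|t|\le x}|f(t)-\tilde f(t)|.$$

We write $u\approx v$ if $|u-v|\le n^{-c}$, uniformly in the models and in the indicated arguments. This relation survives multiplication of the error by $n^{o(1)}$.

**Lemma 1.** *Let $c_0=B^{-1/2}/2$. For $|t_1|,\dots,|t_d|\le L^2$,*

$$f(t_1+\dots+t_d)\prod_{j=1}^d\varphi_j(t_j)\approx\tilde f(t_1+\dots+t_d)\prod_{j=1}^d\tilde\varphi_j(t_j).\tag{2}$$

*On $[-c_0,c_0]$ we have $|\varphi_j|\ge1/2$ and $\rho_j\approx1$ for $j\ge1$. For distinct $i,j\ge1$ and $|t|,|u|\le2L$ with $|t-u|\le c_0$,*

$$f(t)\varphi_j(u)\approx\tilde f(t)\tilde\varphi_j(u),\tag{3}$$

$$\varphi_i(t)\varphi_j(-u)\approx\tilde\varphi_i(t)\tilde\varphi_j(-u).\tag{4}$$

**Proof.** For $i\notin\{1,j\}$ we have $a_j=\mathbf E\{X^{(j)}X^{(i)}\}/\mathbf E\{X^{(1)}X^{(i)}\}$, and the denominator has modulus at least $B^{-2}$. Hence $|1/a_j-1/\tilde a_j|\le Ch$.

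The two functions of $u$ in the definition of $\theta$ are Lipschitz with constant $C$. At $u_j=t_j/a_j$ they equal the left-hand side of (2). So (2) holds with error $h_1=ChL^2$.

Since $|1-\varphi_j(t)|\le Bt^2/2$, both $|\varphi_j|$ and $|\tilde\varphi_j|$ are at least $1/2$ on $[-c_0,c_0]$. For distinct $i,j,k\ge1$ and arguments in this interval, (2) with $f=\varphi_0$ gives

$$\rho_j(t+v)\rho_i(-t)\rho_k(-v)=1+O(h_1).$$

Compare this with the case $v=0$ and use $\rho_k(-v)=1+O(v^2)$. We get $\rho_j(t+v)/\rho_j(t)=1+O(h_1+v^2)$. Going from $0$ to $t$ in $\lceil h_1^{-1/2}\rceil$ equal steps yields $\rho_j(t)=1+O(h_1^{1/2})$.

For (3) and (4), assign the argument $t-u$, respectively $u-t$, to one further error in (2), and divide by its characteristic function. □

The next lemma passes from Fourier transforms to the $L_2$ error without any density assumption.

**Lemma 2.** *Let $V\ge2$. Put $\alpha=V^{-p}$ under S1), and $\alpha=e^{-\tau'V}$ with fixed $\tau'\in(0,\tau)$ under S2). Then*

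$$\int|m-\tilde m|^2d\mu\le C\alpha^2+C\big(V\Delta(2V+1)\big)^{2/5}.$$

*If $\mu=\tilde\mu$, then $\Delta(2V+1)$ may be replaced by $\Delta(V+1)$.*

**Proof.** There is a real function $m_V$ with spectrum in $[-V,V]$ such that $|m-m_V|\le C\alpha(1+|z|)$. We recall the classical constructions (cf. Achieser (1956)).

Under S1), convolve $m$ with $VH(V\cdot)$, where $\hat H$ is smooth, real, even, supported in $[-1,1]$ and equal to one near zero. The bound follows from Taylor's formula.

Under S2), the function $g(z)=(m(z)-m(0))/z$ is bounded for $|\operatorname{Im}z|\le\tau'$. Poisson's formula for the strip gives $g=H*\operatorname{Re}g(\cdot+i\tau')$ on $\mathbb R$, where $\hat H(t)=1/\cosh(\tau't)$. Cut off $\hat H$ smoothly and evenly between $|t|=V-1$ and $|t|=V$. The removed part and its derivative have $L_2$ norm at most $C\alpha$, so $H$ changes by at most $C\alpha$ in $L_1$. This gives $g_V$ with $|g-g_V|\le C\alpha$, and we take $m_V=m(0)+zg_V$.

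Write $\Delta=\Delta(2V+1)$. Let $x\ge4$, $\chi(z)=\operatorname{sinc}^4(z/x)$ and $D=m_V-\tilde m_V$. The functions $D\chi$, $D^2\chi$ and $D\tilde m_V\chi$ have spectrum in $[-2V-1,2V+1]$ and $L_1$ norm at most $Cx^3$. By Fourier inversion, their integrals with respect to $\mu-\tilde\mu$ and $m\mu-\tilde m\tilde\mu$ are bounded by $CVx^3\Delta$.

Put $I^2=\int D^2\chi\,d\mu$ and $\tilde I^2=\int D^2\chi\,d\tilde\mu$. Then $\tilde I^2\le I^2+CVx^3\Delta$, and

$$\begin{aligned}I^2&=\int D\chi\,(m_V-m)\,d\mu+\int D\chi\,d(m\mu-\tilde m\tilde\mu)+\int D\chi\,(\tilde m-\tilde m_V)\,d\tilde\mu+\int D\tilde m_V\chi\,d(\tilde\mu-\mu)\\&\le C\alpha(I+\tilde I)+CVx^3\Delta.\end{aligned}$$

Hence $I^2\le C(\alpha^2+Vx^3\Delta)$. We have $\chi\ge1/4$ on $[-x,x]$, and $\int_{|z|>x}|m-\tilde m|^2d\mu\le Cx^{-2}$ by A). Therefore

$$\int|m-\tilde m|^2d\mu\le C(\alpha^2+Vx^3\Delta+x^{-2}).$$

If $V\Delta\le1$, optimize over $x$. Otherwise the assertion is trivial. If $\mu=\tilde\mu$, Fourier inversion is needed only for $D\chi$, whose spectrum lies in $[-V-1,V+1]$. □

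We turn to T1). Let $\mathcal E$ denote the entire functions satisfying

$$\sup_{t\in\mathbb R}|F^{(k)}(t)|\le A^{k+1}k^{(1-\kappa)k}\qquad(k\ge0)$$

for a constant $A\ge1$, where $0^0=1$. Sums, products and derivatives stay in $\mathcal E$, with a larger $A$. If $\kappa_j=\kappa$, then $\varphi_j\in\mathcal E$. If $\kappa_0=\kappa$, then also $\psi\in\mathcal E$, by the Cauchy–Schwarz inequality.

We need two inequalities for complex polynomials $\Pi$ of degree at most $K$. For a measurable subset $E$ of an interval $I$, the Remez inequality states

$$\sup_I|\Pi|\le(4|I|/|E|)^K\sup_E|\Pi|.\tag{5}$$

For real $t_0$ and $0<y\le x$, Bernstein's bound outside an interval (cf. DeVore and Lorentz (1993), Chapter 4) gives

$$\sup_{z\in\mathbb C,\,|z-t_0|\le x}|\Pi(z)|\le(3x/y)^K\sup_{[t_0-y,t_0+y]}|\Pi|.\tag{6}$$

For (5), and for its combination with remainder estimates, see Nazarov, Sodin and Volberg (2004).

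**Lemma 3.** *Let $F\in\mathcal E$, $C_1=2eA^2$, $K\in\mathbb N$, $0<\gamma\le1/C_1$ and $x=\gamma K^\kappa$. Let $U$ be the closed disc of radius $x$ about $t_0\in\mathbb R$.*

*a) On $U$, the function $F$ differs from its Taylor polynomial of degree $K-1$ at $t_0$ by at most $(C_1\gamma)^K$.*

*b) For $0<y\le x$, $\quad\sup_U|F|\le(3x/y)^K\sup_{[t_0-y,t_0+y]}|F|+(4C_1\gamma)^K$.*

*c) If $E\subset U\cap\mathbb R$ and $|E|\ge x/4$, then $\ \sup_{U\cap\mathbb R}|F|\le32^K\sup_E|F|+(33C_1\gamma)^K$.*

**Proof.** Since $k!\ge(k/e)^k$, the remainder is at most $\sum_{k\ge K}A(eA\gamma)^k\le(C_1\gamma)^K$. On the disc of radius $y$ it is at most $(C_1\gamma y/x)^K$. Apply (6) and (5) to the Taylor polynomial. □

The following stable form of Kotlarski's argument tolerates zeros. We integrate along a complex path which avoids them.

**Lemma 4.** *Let $g_1,g_2,\tilde g_1,\tilde g_2\in\mathcal E$ be characteristic functions. Assume $g_1(t)g_2(u)\approx\tilde g_1(t)\tilde g_2(u)$ for $|t|,|u|\le2L$ with $|t-u|\le c_0$. Then $g_1\approx\tilde g_1$ and $g_2\approx\tilde g_2$ on $[-cL^\kappa,cL^\kappa]$.*

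**Proof.** Take a difference quotient in $t$ whose step is the square root of the assumed accuracy. This gives $g_1'g_2\approx\tilde g_1'\tilde g_2$ on $[-L,L]$. So the function

$$H=(g_1\tilde g_1'-g_1'\tilde g_1)g_2=\tilde g_1'(g_1g_2-\tilde g_1\tilde g_2)-\tilde g_1(g_1'g_2-\tilde g_1'\tilde g_2)$$

satisfies $|H|\le n^{-c_1}$ there, for some $c_1>0$. With $F=g_1^2g_2$ we have $(\tilde g_1/g_1)'=H/F$ and $H,F\in\mathcal E$.

Let $K=\lceil c_2L\rceil$ and $x=\gamma K^\kappa$ with small constants $c_2,\gamma$. By Lemma 3 b) with $y=x$, on $|z|\le x$ we have

$$|H|\le3^Kn^{-c_1}+(4C_1\gamma)^K,\qquad|g_1|\le4^K.$$

Write the Taylor polynomial of $F$ at zero as $\Pi(z)=\prod_i(1-z/z_i)$, with fewer than $K$ factors. We use a classical minimum modulus argument. On the ray of direction $\vartheta$,

$$|\Pi|\ge\prod_i|\sin(\vartheta-\arg z_i)|.$$

The mean of $\log|\sin|$ is $-\log2$, so $|\Pi|\ge2^{-K}$ on some ray. On the circle $|z|=r$,

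$$|\Pi|\ge\Big|\prod_i(1-r/|z_i|)\Big|.$$

The last product is a polynomial in $r$ which equals one at zero. By (5), its modulus is at least $8^{-K}$ for some $r\in[x/2,x]$.

If $C_1\gamma\le1/16$, Lemma 3 a) gives $|F|\ge16^{-K}$ on this circle and on the part of the ray inside it. Every point of the circle is joined to zero within this set by a path of length at most $5x$. Integrating $H/F$ along the path, we obtain on the circle

$$|\tilde g_1-g_1|\le5x\cdot64^K\big(3^Kn^{-c_1}+(4C_1\gamma)^K\big)\approx0,$$

provided $c_2$ and $\gamma$ are small enough. The maximum principle extends the bound to the disc. The statement for $g_2$ follows by symmetry. □

**Lemma 5.** *Under the assumptions of Theorem 1, $\Delta(cT_n)\le e^{-cT_n}$.*

**Proof.** *The maximum is attained once.* We apply Lemma 3 b) with $y=c_0$, $\gamma=1/(8C_1)$ and $K=\lceil c_2L/\log L\rceil$. Then $(3x/y)^K\le n^{3c_2}$.

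If $\kappa_0=\kappa$, take $F=f-\tilde f$ and $t_0=0$. If $\kappa_j=\kappa$ with $j\ge1$, fix $|t|\le x$ and take

$$F(u)=f(t)\varphi_j(u)-\tilde f(t)\tilde\varphi_j(u),\qquad t_0=t.$$

Here we extrapolate back to the origin, where $F(0)=f(t)-\tilde f(t)$.

In both cases $F\in\mathcal E$, and $F\approx0$ on $[t_0-c_0,t_0+c_0]$ by (3). For small $c_2$ we get $\Delta(x)\le n^{-c}+2^{-K}$, which is the assertion.

*The maximum is attained at two indices $i<j$.* Apply Lemma 4 to (3) if $i=0$, and to (4) otherwise. It shows that $|\varphi_i-\tilde\varphi_i|$ and $|\varphi_j-\tilde\varphi_j|$ are at most $n^{-c_3}$ on $[-c_3L^\kappa,c_3L^\kappa]$, for some $c_3>0$. We may assume that (2) holds with this accuracy too.

Let $K=\lceil c_4L\rceil$ and $x=K^\kappa/(66C_1)$. Choose $c_4$ so small that $x\le c_3L^\kappa$ and $65^{2K}\le n^{c_3/2}$. The set

$$\{|u|\le x:\ |\varphi_j(u)|\le65^{-K}\}$$

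has measure less than $x/4$. Otherwise Lemma 3 c) would give $1=\varphi_j(0)\le(32/65)^K+2^{-K}<1$. The same holds for $\varphi_i$.

If $i=0$, then (2) gives $|f-\tilde f|\le C\,65^Kn^{-c_3}$ on the rest of $[-x,x]$. Since $f-\tilde f\in\mathcal E$, Lemma 3 c) yields $\Delta(x)\approx0$.

If $i\ge1$, fix $|t|\le x$. The points $u$ with $|u|,|t-u|\le x$ form an interval of length at least $x$. One of them therefore satisfies $|\varphi_i(u)\varphi_j(t-u)|\ge65^{-2K}$. Dividing (2) by this product again yields $\Delta(x)\approx0$. □

Under T2), polynomial approximation is replaced by a Harnack-type inequality, which keeps the exact constant in the exponent.

**Lemma 6.** *Let $F$ be holomorphic with $|F|\le A$ in $|\operatorname{Im}z|<\lambda$. For real $t,t_0$,*

$$\int_{t_0-1}^{t_0+1}\log\frac A{|F(u)|}\,du\le C(\lambda)\,e^{\pi|t-t_0|/(2\lambda)}\log\frac A{|F(t)|}.$$

**Proof.** We may assume $F(t)\neq0$. The map $z\mapsto\tanh(\pi(z-t_0)/(4\lambda))$ sends the strip onto the unit disc. It sends the interval of integration onto a fixed interval $[-r,r]$, with derivative bounded away from zero. The image $w$ of $t$ satisfies $1-|w|\ge e^{-\pi|t-t_0|/(2\lambda)}$.

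By the Blaschke factorization, $\log(A/|F|)$ becomes the sum of a nonnegative harmonic function and of Green functions

$$G(z,v)=\log\Big|\frac{1-\bar vz}{z-v}\Big|=\frac12\log\Big(1+\frac{(1-|z|^2)(1-|v|^2)}{|z-v|^2}\Big).$$

It suffices to show $\int_{-r}^rU\le CU(w)/(1-|w|)$ for each summand $U$. For the harmonic one this is Harnack's inequality.

For the others, $\int_{-r}^rG(s,v)\,ds\le C(1-|v|)$. This follows from the second formula if $|v|\ge(1+r)/2$, and from integrability of the logarithm otherwise. On the other hand,

$$G(w,v)\ge\tfrac12\big(1-e^{-2G(w,v)}\big)=\frac{(1-|w|^2)(1-|v|^2)}{2|1-\bar vw|^2}\ge\frac{(1-|w|)(1-|v|)}8.\qquad\square$$

**Lemma 7.** *Under the assumptions of Theorem 2, for every fixed $\eta\in(0,1)$,*

$$\Delta\Big((1-\eta)^3\,\frac{2\Lambda}\pi\log L\Big)\le C\exp(-L^{\eta/4}).$$

**Proof.** Put

$$x_j=(1-\eta)^2\frac{2\lambda_j}\pi\log L,\qquad\omega=\exp(-L^{1-\eta/2}),\qquad\omega'=\exp(-L^{\eta/4}).$$

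Then $\omega\le\omega'$ and $1/\omega=n^{o(1)}$. If $\lambda_j>0$, then $\varphi_j$ is holomorphic and bounded by $C$ in $|\operatorname{Im}z|<(1-\eta)\lambda_j$. For $j=0$ the same holds for $\psi$. For any $F$ with this property and $|t-t_0|\le x_j+1$, Lemma 6 gives

$$|F(t)|\ge\omega'\quad\Longrightarrow\quad\big|\{u\in[t_0-1,t_0+1]:|F(u)|<\omega\}\big|\le CL^{-\eta/4}.\tag{7}$$

Taking $t=0$, we see that $G_j=\{|\varphi_j|\ge\omega\}$ misses only measure $o(1)$ of $[t_0-1,t_0+1]$ whenever $|t_0|\le x_j+1$. Lemma 1 is symmetric in the errors, so we may assume $\lambda_1\ge\lambda_j$ for all $j\ge2$.

*Step 1. If $j\ge2$ and $\lambda_j>0$, then $\rho_j\approx1$ on $G_j\cap[-x_j,x_j]$.*

Join $0$ to a given point of this set by $O(\log L)$ points $s_k\in G_j\cap[-x_j,x_j]$, with consecutive distances at most $c_0/2$. Choose $u_k\in G_1$ within $c_0/2$ of $s_k$. The set $G_1$ is symmetric, so (4) gives

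$$\rho_j(s_k)\rho_1(-u_k)\approx1\approx\rho_j(s_{k+1})\rho_1(-u_k).$$

Thus $\rho_j(s_{k+1})/\rho_j(s_k)\approx1$, and we multiply over $k$.

*Step 2. With $x'=\max\{0,\,x_2+\dots+x_d-d-1\}$,*

$$f(t)\varphi_1(u)\approx\tilde f(t)\tilde\varphi_1(u)\qquad\text{for }|t-u|\le x'+c_0,\ \ |u|\le L.\tag{8}$$

If $x'=0$, this is (3). Otherwise write $t-u=v_2+\dots+v_d$, where $|v_j|\le x_j-1$ if $\lambda_j>0$ and $v_j=0$ if $\lambda_j=0$. Let $w_2,\dots,w_{d-1}$ be independent and uniform on $[-c_0/d,c_0/d]$, and let $w_d$ be minus their sum.

Each $t_j=v_j+w_j$ has a bounded density. So there is a realization with $t_j\in G_j$ whenever $\lambda_j>0$. By Step 1 and Lemma 1, $|\varphi_j(t_j)|\ge\omega$ and $\rho_j(t_j)\approx1$ for all $j\ge2$. Dividing (2) by $\prod_{j\ge2}\varphi_j(t_j)$ gives (8).

*Step 3.* Let $|t|\le x_0+x_1+x'$. Choose $t^*,u^*$ with

$$|t-t^*|\le x_0,\qquad|u^*|\le x_1,\qquad|t^*-u^*|\le x'.$$

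Let $I$ and $J$ be the intervals of length $c_0$ centered at $t^*$ and $u^*$. Then (8) holds on $I\times J$. We extrapolate its two factors separately.

We may assume $|f(t)|\ge\omega'$, since the models can be interchanged and there is nothing to prove if both $|f(t)|$ and $|\tilde f(t)|$ are below $\omega'$. By (7) there are $t'\in I$ and $u'\in J$ with $|f(t')|\ge\omega$ and $|\varphi_1(u')|\ge\omega$. If $\lambda_0=0$ take $t'=t$, and if $\lambda_1=0$ take $u'=0$. For $\beta=\rho_1(u')$ and $\beta'=\tilde f(t')/f(t')$, relation (8) gives

$$f\approx\beta\tilde f\ \text{ on }I,\qquad\varphi_1\approx\beta'\tilde\varphi_1\ \text{ on }J,\qquad\beta\beta'\approx1.$$

Apply the contrapositive of (7) to $(f-\beta\tilde f)/(1+|\beta|)$ at $t$, and to $(\varphi_1-\beta'\tilde\varphi_1)/(1+|\beta'|)$ at $0$. We obtain

$$|f(t)-\beta\tilde f(t)|\le\omega'(1+|\beta|),\qquad|1-\beta'|\le\omega'(1+|\beta'|).$$

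If $\lambda_0=0$ or $\lambda_1=0$, the respective inequality is immediate, because then $t\in I$ or $0\in J$.

The second inequality implies $|1-\beta'|\le3\omega'$, and hence $|1-\beta|\le C\omega'$. The first now gives $|f(t)-\tilde f(t)|\le C\omega'$. Since $x_0+x_1+x'\ge\sum_{j=0}^dx_j-d-1$, the lemma follows. □

The lower bounds use two kinds of distributions. The first has bounded spectrum. Products of the type used for it are classical (cf. Ingham (1934)). Below, $S,S'$ are random signs, independent of each other and of everything else, and $A_0$ is an absolute constant.

**Lemma 8.** *In each of the following cases there are $\Omega,\varrho>0$ and an even, almost everywhere positive density $q$ with $\hat q\ge0$ and spectrum in $[-\Omega,\Omega]$, with the following properties. If $W$ has density $q$ and $\bar W=W\mathbb 1_{\{|W|\le\varrho\}}$, then $\mathbf P\{\bar W\ne W\}\le n^{-2}$, $\ \mathbf E\bar W^2\ge1/2$, and*

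*a) for given $\kappa\in(0,1]$: $\ \Omega\le CL^\kappa$ and $\|\bar W\|_k\le A_0k^{1-\kappa}$ for all $k$;*

*b) for given $\lambda,\eta>0$: $\ \Omega\le(1+\eta)\frac{2\lambda}\pi\log L+C$, $\ \mathbf Ee^{\lambda|\bar W|}\le e^{3\lambda}+1$ and $\mathbf E\bar W^4\le82$.*

**Proof.** We take $W=W_0+S+S'$, where $W_0$ has a density $q_0$ which is a product of squared sinc and cosine factors. Each factor has a nonnegative Fourier transform, so $\hat q\ge0$. Also $\mathbf P\{|W|\ge2\}\ge1/4$, so the bound on the second moment will follow from that on the truncation probability.

a) Put $s_k=k^{1-\kappa}$ and

$$q_0(z)\propto\operatorname{sinc}^2(z)\prod_{k=1}^{2L}\operatorname{sinc}^2(z/s_k).$$

We can take $\Omega=2+2\sum_{k\le2L}1/s_k\le CL^\kappa$. For $|z|\ge1$ and $s\ge1$,

$$|\operatorname{sinc}(z/s)|\le\min\{1,2s/|z|\}\operatorname{sinc}(1/s).$$

Moreover $q_0(1)\le1/2$, because $q_0$ decreases on $[0,1]$. So $q_0(z)\le2z^{-2}(2s_k/|z|)^k$ for $|z|\ge1$ and $k\le2L$. This gives $\mathbf E|W_0|^k\le1+4(2s_k)^k$ and $\|W\|_k\le12s_k$ for these $k$.

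Take $\varrho=12e\,s_{2L}$. Markov's inequality gives $\mathbf P\{|W|>\varrho\}\le e^{-2L}$. For $k>2L$ we have $\|\bar W\|_k\le\varrho\le12e\,s_k$.

b) Put $\sigma=(1+\eta)\lambda/\pi$. Substitution, periodization and integration by parts give

$$\int_0^\infty-\log\cos^2(1/y)\,dy=\int_0^\infty\frac{-\log\cos^2x}{x^2}\,dx=\int_0^{\pi/2}\frac{-\log\cos^2x}{\sin^2x}\,dx=\pi.$$

Choose a continuous $g$ with compact support in some interval $(0,y_0]$, such that $0\le g(y)\le-\log\cos^2(1/y)$ and $\sigma\int g>\lambda$. As $|z|\to\infty$, the Riemann sums satisfy $\sum_kg(k/(\sigma|z|))\sim\sigma|z|\int g$. With $M=\lceil4\sigma y_0L\rceil$ there is therefore $\lambda'>\lambda$ such that

$$\prod_{k=1}^M\cos^2(\sigma z/k)\le Ce^{-\lambda'|z|}\qquad(|z|\le4L).$$

For a large constant $D$ let

$$q_0(z)\propto\operatorname{sinc}^2(Dz)\,\operatorname{sinc}^{2L}(z/L)\prod_{k=1}^M\cos^2(\sigma z/k).$$

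We can take $\Omega=2D+2+2\sigma\sum_{k\le M}1/k$, which satisfies the asserted bound. The right-hand side is at least $1/2$ for $|z|\le1/D$, so its integral is at least $1/D$. Hence, with $C$ independent of $D$,

$$q_0(z)\le\frac{Ce^{-\lambda'|z|}}{Dz^2}\quad(|z|\le4L),\qquad q_0(z)\le\frac{e^{-2L}}{z^2}\quad(|z|\ge eL).$$

Take $\varrho=3L$. The second bound gives $\mathbf P\{|W|>\varrho\}\le n^{-2}$. If $|\bar W|>3$, then $1<|W_0|\le4L$. So the first bound gives $\mathbf Ee^{\lambda|\bar W|}\le e^{3\lambda}+C/D$ and $\mathbf E\bar W^4\le81+C/D$. Choose $D\ge C$. □

The second kind of distribution has a characteristic function with a zero of high order. We multiply binomial weights by a fast decreasing polynomial (cf. Ivanov and Totik (1990) for this notion).

**Lemma 9.** *Let $\kappa\in(0,1]$ and $K\in\mathbb N$. There are $T\in[1,CK^\kappa]$ and a symmetric random variable $\zeta$ with values in $(\pi/T)\mathbb Z$ and nonnegative characteristic function such that*

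$$\mathbf E\zeta^2\ge2,\qquad|\zeta|\le8K^{1-\kappa},\qquad\|\zeta\|_k\le A_0k^{1-\kappa}\quad(k\in\mathbb N),$$

$$\mathbf E\{\cos(T\zeta)\,\zeta^k\}=0\qquad(0\le k<K).\tag{9}$$

**Proof.** Put $s_k=k^{1-\kappa}$ and

$$\varrho=\lceil2s_K\rceil,\qquad J=\Big\lceil1+\sum_{k\le K}1/s_k\Big\rceil,\qquad M=\varrho J,\qquad T=\pi J.$$

Then $M\ge K$. For $1\le s\le s_K$ let $N$ be the largest odd integer not exceeding $\varrho/(2s)$, so that $N\ge\varrho/(6s)$. The formula

$$D_s(\varrho\sin y)=\frac{\sin Ny}{N\sin y}=\frac1N\sum_{|j|<N/2}\cos(2jy)$$

defines an even polynomial $D_s$ of degree $N-1$. We claim that

$$|D_s(z)|\le\min\{1,7s/|z|\}\,D_s(z')\qquad(|z'|\le1\le|z|\le\varrho).\tag{10}$$

Indeed, $|z'|$ corresponds to an angle $y\le\pi/(4N)$, so $D_s(z')\ge\operatorname{sinc}(\pi/4)>0.9$. As a function of $y\in[0,\pi/2]$, the kernel is nonnegative and nonincreasing up to $\pi/N$, and has modulus at most $1/2$ afterwards. Finally $|D_s(z)|\le\varrho/(N|z|)\le6s/|z|$. This proves (10).

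The polynomial $Q=D_1^2\prod_{k\le K}D_{s_k}^2$ has degree at most $M$. Let $\zeta_0$ take the values $z\in J^{-1}\mathbb Z\cap[-\varrho,\varrho]$ with probabilities

$$w(z)\propto\binom{2M}{M+Jz}Q(z).$$

We have $\cos(Tz)=(-1)^{Jz}$, and a difference of order $2M$ annihilates polynomials of smaller degree. Hence $\zeta_0$ satisfies (9).

Some lattice point $z'\in[-1,1]$ has $w(z')\le1/(2J)$. The binomial coefficients decrease in $|z|$, so (10) gives

$$w(z)\le\frac{49}{2Jz^2}\Big(\frac{7s_k}{|z|}\Big)^k\qquad(|z|>1,\ k\le K).$$

The sum of $z^{-2}$ over the lattice points with $|z|>1$ is at most $2J$. Thus $\mathbf E|\zeta_0|^k\le1+49(7s_k)^k$ for $k\le K$. For $k>K$ we have $\|\zeta_0\|_k\le\varrho\le3s_k$.

Let $\zeta=\zeta_0+\zeta_0'+S+S'$ with an independent copy $\zeta_0'$. Its characteristic function is the square of a real function. It inherits (9), because $\cos(T\zeta)=\cos(T\zeta_0)\cos(T(\zeta-\zeta_0))$. The remaining properties follow directly. □

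**Proof of the upper bounds in Theorems 1 and 2.** The vector $\theta_n$ has at most $Ch^{-2d}$ entries, each with variance at most $C/n$. By Chebyshev's inequality, $\|\theta_n-\theta(P)\|_\infty\le h$ outside an event of probability at most $Ch^2$. In that case the selected model is close to $P$. The $L_2$ error never exceeds $C$, so the exceptional event contributes at most $n^{-c}$.

For Theorem 1, combine Lemma 5 with Lemma 2, taking $2V+1=cT_n$.

For Theorem 2, combine Lemma 7 with Lemma 2, taking $2V+1=(1-\eta)^3(2\Lambda/\pi)\log L$. The term involving $\Delta$ decreases faster than every power of $L$. This gives part a). Under S2), with $\tau'=(1-\eta)\tau$, it gives

$$R_n\le CL^{-(1-\eta)^4\,2\tau\Lambda/\pi}.$$

If the distribution of $Z_1$ is fixed, we may take $V+1$ in place of $2V+1$, which doubles the exponent. Finally let $\eta\to0$. □

**Proof of the lower bounds in Theorems 1 and 2.** In all examples the loadings equal one, $\delta_k=0$, and $Z_2\in\{-1,1\}$ has conditional mean $m(Z_1)$. The function $m$ has the form $\beta\cos(sz)$ with $0<|\beta|\le1$. The law of $(X,Y)$ is then a linear function of the law of $X$ and the signed measure

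$$\nu(\cdot)=\mathbf E\{Z_2\mathbb 1_{\{X\in\cdot\}}\}.$$

We first build pairs of *ideal* models from the variables $W$ and $\zeta$. To obtain models in $\mathcal P$, we replace $W$ by $\bar W$, and replace $\zeta$ by zero independently with probability $n^{-2}$. This changes the law of one observation by at most $Cn^{-2}$ in total variation. The moment conditions then hold by Lemmas 8 and 9, since $B\ge B_0$.

The modified variables are bounded and symmetric, and their characteristic functions are strictly positive. For $\bar W$ this follows from

$$\mathbf Ee^{iu\bar W}=\hat q(u)+\mathbf E\{(1-\cos uW)\mathbb 1_{\{|W|>\varrho\}}\}.$$

Consequently $\mathbf E\cos^2(sZ_1)\ge1/2$ for all $s$, and

$$\mathbf Ee^{iuZ_1+ivZ_2}=\varphi_0(u)\cos v+\frac{i\beta}2\big(\varphi_0(u+s)+\varphi_0(u-s)\big)\sin v\neq0.$$

So the characteristic function of $(X,Y)$ has no zeros, as claimed in Remark 1.

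We use Le Cam's two-point argument. The $L_2$ errors of any function under two models add up to at least $\frac12\int|m-\tilde m|^2d(\mu\wedge\tilde\mu)$. If the laws of one observation differ by at most $Cn^{-2}$ in total variation, those of the sample differ by at most $C/n$. Every estimate then has risk at least

$$\frac18\int|m-\tilde m|^2\,d(\mu\wedge\tilde\mu)\tag{11}$$

under one of the two models.

In Examples I and II the two models differ only in their regression functions, which are $\pm\alpha\cos(Tz)$. We take $\alpha=T^{-p}$ under S1) and $\alpha=e^{-\tau T}$ under S2), so that the smoothness conditions hold. Once the total variation bound is verified, (11) gives

$$R_n^{**}\ge\alpha^2/4.\tag{12}$$

*Example I.* Let $\xi_j$ have a density $q_j$ from Lemma 8 with spectrum in $[-\Omega_j,\Omega_j]$, and put $T=1+\sum_{j=0}^d\Omega_j$. In the ideal models, $\nu$ has Fourier transform

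$$\pm\frac\alpha2\Big(\hat q_0\big(\textstyle\sum_jt_j+T\big)+\hat q_0\big(\sum_jt_j-T\big)\Big)\displaystyle\prod_{j=1}^d\hat q_j(t_j)=0.\tag{13}$$

So the two ideal laws coincide, and (12) holds.

Under T1), use Lemma 8 a) with exponent $\kappa$ for every $j$. Then $T\le CL^\kappa$, which proves Theorem 1 when the maximum is attained at least twice.

Under T2), use Lemma 8 b), replacing each zero $\lambda_j$ by a small $\eta>0$. Then

$$T\le(1+\eta)\frac2\pi(\Lambda+d\eta)\log L+C.\tag{14}$$

This proves Theorem 2 a). Letting $\eta\to0$ gives the lower bound for $R_n^{**}$ in Theorem 2 b).

*Example II.* Assume that the maximum in Theorem 1 is attained once. Choose $\kappa'\in(0,\kappa)$ at least as large as all other exponents. Let the variable with exponent $\kappa$ be $\zeta$ from Lemma 9, with

$$K=\Big\lceil\frac{4L}{(\kappa-\kappa')\log L}\Big\rceil,$$

and let $T$ be as in that lemma. Let the other $d$ variables have the density $q$ from Lemma 8 a) with exponent $\kappa'$.

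If $Z_1=\zeta$, the ideal $\nu$ has density $\pm\alpha\,\mathbf E\{\cos(T\zeta)G_\zeta(x)\}$, where

$$G_z(x)=\prod_{j=1}^dq(x_j-z).$$

If an error equals $\zeta$, say $\epsilon_1$, then $\sin(T\zeta)=0$ shows that the density is $\pm\alpha\cos(Tx_1)\,\mathbf E\{\cos(T\zeta)G_\zeta(x)\}$, where now

$$G_z(x)=q(x_1-z)\prod_{j=2}^dq(x_j-x_1+z).$$

For a density with spectrum in $[-\Omega,\Omega]$, Bernstein's inequality states $\int|q^{(k)}|\le\Omega^k$ (cf. Boas (1954), Chapter 11). By Leibniz' rule, $\int|\partial_z^KG_z(x)|\,dx\le(d\Omega)^K$ in both cases.

Expand $G_z$ about $z=0$. The terms of degree less than $K$ vanish by (9). Hence the total variation norm of $\nu$ is at most

$$\frac{(8K^{1-\kappa}d\Omega)^K}{K!}\le\Big(\frac{8ed\Omega}{K^\kappa}\Big)^K\le L^{-(\kappa-\kappa')K/2}\le n^{-2}.$$

So (12) holds with $T\le CK^\kappa\le CT_n$. This completes the proof of Theorem 1.

*Example III.* It remains to bound $R_n^*$ in Theorem 2 b). Keep the densities $q_j$ and the frequency $T$ of Example I, and put $\alpha=\frac12e^{-\tau T/2}$. The two ideal models have the same errors. Their design densities and regression functions are

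$$q_0(z),\quad\tfrac54\alpha\cos(Tz/2)\qquad\text{and}\qquad q_0(z)\big(1+\tfrac12\cos Tz\big),\quad\alpha\cos(Tz/2).$$

Both regression functions satisfy S2). The second design density integrates to one because $\hat q_0(T)=0$. It has a nonnegative Fourier transform and lies between $q_0/2$ and $3q_0/2$. So it can be truncated in the same way as $q_0$, with the same conclusions.

The design densities differ by $\frac12q_0(z)\cos(Tz)$. Their products with the regression functions differ by $\frac\alpha4q_0(z)\cos(3Tz/2)$. As in (13), neither difference affects the law of the observations.

After truncation $\mu\wedge\tilde\mu\ge\mu/2$, so (11) gives $R_n^*\ge c\,e^{-\tau T}$. Inserting (14) and letting $\eta\to0$ completes the proof of Theorem 2. □
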